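# Sharp bounds for the nearest $S^\top S$-orthogonal matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ have full column rank, let $T$ be its nearest orthogonal matrix, and let $P$ be the nearest $S^\top S$-orthogonal matrix of Palitta and Simoncini, where $S$ is an $\varepsilon$-subspace embedding for the range of $A$. Their bound on $\|A-P\|_2$ multiplies $\|A-T\|_2$ by $(1+\varepsilon)/(1-\varepsilon)$ and adds $\varepsilon/(1-\varepsilon)$. We determine how far this bound can be improved. Each singular value of $A-P$ is within $\varepsilon/(\sqrt2(1-\varepsilon))$ of the corresponding singular value of $A-T$, whatever the size, norm and condition number of $A$. For every index but the last, we find the exact supremum of the former given the latter. Hence no multiplicative factor is needed in any unitarily invariant norm. In the 2-norm we obtain the optimal additive constant, which is $\varepsilon/\sqrt2+O(\varepsilon^2)$ as soon as $A$ has two columns. Diagonal examples give only $\varepsilon/2+O(\varepsilon^2)$. In the Schatten $p$-norm with $2\le p<\infty$, diagonal examples are extremal for all prescribed singular values if and only if $1-2/p\le\sqrt{(1-\varepsilon)/(1+\varepsilon)}$.

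## 1 Introduction

For $A\in\mathbb R^{m\times n}$ of full column rank, the problem
$$
\min_{Q^\top Q=I}|||A-Q|||
$$
is solved in every unitarily invariant norm by the polar factor $T=A(A^\top A)^{-1/2}$; see [4, 5, 10]. To reduce its cost, Palitta and Simoncini [12] posed the problem in the seminorm of a sketching matrix $S$ and solved it through their $S^\top S$-SVD. Their solution is
$$
P=AH^{-1},\qquad H=(A^\top S^\top SA)^{1/2}. \tag{1}
$$
When $S$ is an $\varepsilon$-subspace embedding for $\mathrm{Range}(A)$, they proved [12, Section 5] that
$$
\|A-T\|_2-\frac{\varepsilon}{1-\varepsilon}\le\|A-P\|_2\le\frac{1+\varepsilon}{1-\varepsilon}\|A-T\|_2+\frac{\varepsilon}{1-\varepsilon}. \tag{2}
$$
The upper bound allows a loss that grows with the norm of $A$.

We look for the best bound that the embedding property implies. We show that
$$
|\sigma_j(A-P)-\sigma_j(A-T)|\le\frac{1}{\sqrt2}\,\frac{\varepsilon}{1-\varepsilon},\qquad j=1,\dots,n, \tag{3}
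$$
and that the constant $1/\sqrt2$ cannot be lowered if $n\ge2$. For $j<n$ and every $\varepsilon$, we find the exact supremum of $\sigma_j(A-P)$ for a given value of $\sigma_j(A-T)$. We also prove that the Schatten $p$-norm of $A-P$ is at most the distance of $A$ from orthogonality plus that of $P$, provided that $|1-2/p|\le1/\kappa(P)$ and $1<p<\infty$. For $p>2$ this condition cannot be relaxed.

To our knowledge, (2) is the only direct comparison of the two residuals in the literature. An indirect route is to bound $P-T$. Multiplicative perturbation bounds for the polar factor are available in the Frobenius norm [7, 8]. In the 2-norm, Mathias's relative bound for the matrix square root [9] contains a factor of order $\log n$. Our arguments never estimate $P-T$.

The closest classical result concerns symmetric matrices with given eigenvalues: their distance is largest when they commute and the eigenvalues are oppositely ordered [2, Chapter III]. We show when the analogous statement holds for the singular values of $A$ and $P$, and what replaces it in the 2-norm. We rely on Ando's results on the matrix geometric mean [1]. Through this mean, $\|A-P\|_F$ is one of the matrix Hellinger distances studied by Bhatia, Gaubert and Jain [3].

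The paper is organized as follows. Section 2 removes the sketch from the problem, and section 3 solves the resulting problem for $n=2$. In section 4 the Lagrange multipliers of that solution yield a bound for every $n$ and every singular value. Section 5 contains the sharp form of (2), section 6 treats Schatten norms, and section 7 concludes.

*Notation.* Matrices are real, and a tall matrix with orthonormal columns is called orthogonal. Singular values are in decreasing order, and $\kappa(P)=\sigma_1(P)/\sigma_n(P)$. We write $\|\cdot\|_2$ for the spectral norm, $\|X\|_{(p)}=(\sum_i\sigma_i(X)^p)^{1/p}$ for the Schatten norms, and $\|\cdot\|_F=\|\cdot\|_{(2)}$, with inner product $\langle\cdot,\cdot\rangle$. The relation $X\succeq0$ means that $X$ is symmetric positive semidefinite.

## 2 Subspace embeddings and polar pairs

Given $\varepsilon\in(0,1)$, our only assumption on $S\in\mathbb R^{s\times m}$ is
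$$
(1-\varepsilon)\|v\|^2\le\|Sv\|^2\le(1+\varepsilon)\|v\|^2\quad\text{for all }v\in\mathrm{Range}(A). \tag{4}
$$
For a random $S$, our bounds hold on the event (4). We set
$$
a_\varepsilon=(1+\varepsilon)^{-1/2},\qquad b_\varepsilon=(1-\varepsilon)^{-1/2}.
$$
Then $a_\varepsilon b_\varepsilon\ge1$, and hence $1-a_\varepsilon\le b_\varepsilon-1$.

**Definition 1.** Two matrices $(A,P)$ form a *polar pair* if $P$ has full column rank and $A=PH$ for some $H\succeq0$.

**Lemma 1.** *If $A$ has full column rank and (4) holds, then (1) defines a polar pair, and the singular values of $P$ lie in $[a_\varepsilon,b_\varepsilon]$. Every polar pair with $A$ of full column rank and the singular values of $P$ in this interval arises in this way.*

*Proof.* By (1), $\|SPx\|=\|x\|$ for all $x$, so (4) is equivalent to the bounds on the singular values of $P$. For the converse take $S=P^\dagger$, which gives $SA=H$. $\square$

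Multiplying both matrices on the left by the transpose of an orthonormal basis of $\mathrm{Range}(P)$ preserves the singular values of $A$, $P$ and $A-P$. In the proofs we may therefore take all matrices square. For invertible $P$, the pair $(A,P)$ is polar exactly when $AP^\top\succeq0$. This property is preserved when both matrices are multiplied, on the same side, by the same orthogonal matrix.

For $B\succeq0$ and positive definite $N$, the geometric mean $B\#N$ is the unique solution $X\succeq0$ of $XN^{-1}X=B$. It is continuous and jointly concave in $(B,N)$, and
$$
V^\top(B\#N)V\preceq(V^\top BV)\#(V^\top NV) \tag{5}
$$
for every $V$ with orthonormal columns [1].

**Lemma 2.** *For a square polar pair, let $B=AA^\top$ and $N=PP^\top$. Then*
$$
(A-P)(A-P)^\top=B+N-2\,B\#N. \tag{6}
$$
*Any $B\succeq0$ and positive definite $N$ come from such a pair.*

*Proof.* The matrix $AP^\top=PHP^\top\succeq0$ solves $XN^{-1}X=B$, which gives (6). Given $B$ and $N$, take $P=N^{1/2}$ and $H=(P^{-1}BP^{-1})^{1/2}$. $\square$

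## 3 The two-dimensional problem

Let $0\le\alpha\le\beta$ with $\beta>0$, and let $0<a\le b$. The midpoints and half-lengths of $[\alpha,\beta]$ and $[a,b]$ are
$$
c_1=\frac{\beta+\alpha}2,\quad d_1=\frac{\beta-\alpha}2,\qquad c_2=\frac{b+a}2,\quad d_2=\frac{b-a}2 .
$$
Note that $d_1d_2<c_1c_2$. For $\phi\in[0,\pi]$, define $\psi\in[0,\pi/2)$, $x$ and $y$ by
$$
c_1c_2\sin\psi=d_1d_2\sin\phi,\qquad x=|c_1-c_2e^{\mathrm i\psi}|,\qquad y=|d_1+d_2e^{\mathrm i\phi}|. \tag{7}
$$
Our bounds are expressed through the continuous function
$$
\Phi=\Phi(\alpha,\beta;a,b)=\max_{0\le\phi\le\pi}(x+y).
$$
At $\phi=0$, the sum $x+y$ equals $\Phi_0=\max\{\beta-a,\ b-\alpha\}$. This is the largest value of $\|A-P\|_2$ for diagonal polar pairs with singular values in the two intervals.

**Lemma 3.** *Let $(A,P)$ be a $2\times2$ polar pair in which $A$ has singular values $\beta,\alpha$ and $P$ has singular values $b,a$. Then, for some $\phi\in[0,\pi]$,*
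$$
\sigma_1(A-P)=x+y,\qquad\sigma_2(A-P)=|x-y|,\qquad ab\,\det(H-I)=x^2-y^2 .
$$
*Every $\phi$ occurs.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. A real $2\times2$ matrix acts as $\zeta\mapsto u\zeta+v\bar\zeta$. Its singular values are $|u|+|v|$ and $\big||u|-|v|\big|$, its determinant is $|u|^2-|v|^2$, and its trace is $2\,\mathrm{Re}\,u$. Its transpose has coefficients $(\bar u,v)$.

After a reflection on the left we may assume $\det P>0$, so that $\det A\ge0$. The coefficients $(u_1,v_1)$ of $A$ and $(u_2,v_2)$ of $P$ then satisfy $|u_l|=c_l$ and $|v_l|=d_l$. Write
$$
u_1\bar u_2=c_1c_2e^{\mathrm i\psi},\qquad v_1\bar v_2=-d_1d_2e^{\mathrm i\phi}.
$$
The first coefficient of $AP^\top$ is $u_1\bar u_2+v_1\bar v_2$, so $AP^\top$ is symmetric exactly when the first equation in (7) holds. In that case $c_1c_2|\cos\psi|>d_1d_2|\cos\phi|$. Thus the trace is nonnegative, and $AP^\top\succeq0$, exactly when $\cos\psi>0$.

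Finally, $|u_1-u_2|=x$ and $|v_1-v_2|=y$. These numbers do not change when both angles change sign. $\square$

**Lemma 4.** *(a) If $(A,P)$ is a $2\times2$ polar pair with the singular values of $A$ in $[\alpha,\beta]$ and those of $P$ in $[a,b]$, then $\|A-P\|_2\le\Phi$.*

*(b) We have $\Phi>\Phi_0$ if and only if*
$$
c_1c_2\,|c_1-c_2|<d_1d_2\,(d_1+d_2). \tag{8}
$$
*In that case $0<x<y$ at the maximizing angle.*

*Proof.* (a) By (6), $\|A-P\|_2^2$ is a continuous convex function of $(B,N)$ on the set $\alpha^2I\preceq B\preceq\beta^2I$, $a^2I\preceq N\preceq b^2I$. It attains its maximum at an extreme point, where all eigenvalues of $B$ and $N$ are endpoints of their intervals. If $B$ or $N$ is a multiple of $I$, then (6) equals $(B^{1/2}-N^{1/2})^2$ and has norm at most $\Phi_0^2$. Otherwise Lemma 3 applies.

(b) If $d_1d_2=0$, then $x+y$ is constant and (8) fails. Otherwise put $Y=d_1d_2\cos\phi$ and
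$$
X=c_1c_2\cos\psi=(c_1^2c_2^2-d_1^2d_2^2+Y^2)^{1/2}.
$$
Then $x^2=c_1^2+c_2^2-2X$ and $y^2=d_1^2+d_2^2+2Y$. For $|Y|<d_1d_2$ we have $x,y>0$ and
$$
\frac{d(x+y)}{dY}=\frac1x\Big(\frac xy-\frac YX\Big).
$$
The bracket is positive for $Y\le0$ and strictly decreasing for $Y\ge0$. It is negative at $Y=d_1d_2$ exactly when (8) holds. In that case the maximum is interior, and there $x/y=Y/X<1$. Otherwise the maximum is at $\phi=0$. $\square$

## 4 The singular values of the residual

We now show that $\Phi$ is an upper bound in every dimension. Moreover, each singular value outside its interval allows at most one singular value of $A-P$ to exceed it.

With $M=P^\top P$, the squared singular values of $A-P$, $P$ and $A$ are the eigenvalues of pencils $M-\lambda g(H)$. We index the five relevant bounds as follows.

| $i$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\lambda_i$ | $\Phi^2$ | $b^2$ | $a^2$ | $\beta^2$ | $\alpha^2$ |
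| $g_i(h)$ | $(h-1)^{-2}$ | $1$ | $1$ | $h^{-2}$ | $h^{-2}$ |
| $\delta_i$ | | $+1$ | $-1$ | $+1$ | $-1$ |

We also set $J_1=(1,\infty)$ and $J_2=(0,1)$.

**Lemma 5.** *Suppose that $\alpha>0$ and that (8) holds. There are real numbers $f_{il}$, for $1\le i\le4$ and $l=1,2$, such that*
$$
\sum_{i=1}^4\delta_if_{il}f_{il'}=1\qquad(l,l'=1,2), \tag{9}
$$
$$
\sum_{i=1}^4\delta_i\lambda_ig_i(h)f_{il}^2\le\frac{\Phi^2}{(h-1)^2}\qquad(h\in J_l,\ l=1,2). \tag{10}
$$

*Proof.* Take the pair of Lemma 3 at the maximizing angle. After an orthogonal transformation on the right, $H=\mathrm{diag}(h_1,h_2)$. Since $x<y$, we have $\det(H-I)<0$, so we may assume $h_l\in J_l$. Also $M_{12}\ne0$, since a diagonal $M$ would give $\|A-P\|_2\le\Phi_0$.

Let the five numbers $M_{11},M_{22},M_{12},h_1,h_2$ vary near these values. Let $L_1>L_2$ be the eigenvalues of $M$, let $L_3>L_4$ be those of $HMH$, and let $L_0$ be the larger eigenvalue of $(H-I)M(H-I)$. They are simple, hence smooth, because $d_1,d_2,x,y>0$. At our point $L_i=\lambda_i$. By Lemma 4(a), this point maximizes $L_0$ subject to $\delta_i(L_i-\lambda_i)\le0$ for $1\le i\le4$.

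The differentials of $L_1,\dots,L_4$ are linearly independent. It suffices to check this for the four functions
$$
M_{11}+M_{22},\qquad h_1^2M_{11}+h_2^2M_{22},\qquad\det M,\qquad\frac{\det(HMH)}{\det M}=h_1^2h_2^2 .
$$
The first three have a nonsingular Jacobian with respect to $M$, since $h_1\ne h_2$ and $M_{12}\neq0$. The fourth has a nonzero differential and depends on $H$ only. The Karush–Kuhn–Tucker theorem [11, Theorem 12.1] therefore gives $\nu_i\ge0$ such that
$$
dL_0=\sum_{i=1}^4\delta_i\nu_i\,dL_i. \tag{11}
$$

Choose $z_i=(z_{i1},z_{i2})^\top$ with $Mz_i=\lambda_ig_i(H)z_i$ and $z_i^\top g_i(H)z_i=1$. Then
$$
dL_i=z_i^\top\big(dM-\lambda_ig_i'(H)\,dH\big)z_i .
$$
For $i\ge1$, replace $z_i$ by $\sqrt{\nu_i}\,z_i$. Comparing the coefficients of $dM$ and of $dh_l$ in (11) gives
$$
z_0z_0^\top=\sum_{i=1}^4\delta_iz_iz_i^\top,\qquad
\lambda_0g_0'(h_l)z_{0l}^2=\sum_{i=1}^4\delta_i\lambda_ig_i'(h_l)z_{il}^2 . \tag{12}
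$$
Multiplying the first identity by $M$ and taking the $(l,l)$ entry, we also get
$$
\lambda_0g_0(h_l)z_{0l}^2=\sum_{i=1}^4\delta_i\lambda_ig_i(h_l)z_{il}^2 . \tag{13}
$$

Both entries of $z_0$ are nonzero, because $M_{12}\ne0$. Put $f_{il}=z_{il}/z_{0l}$. The first identity in (12) is then (9). By (13) and the second identity in (12), the two sides of (10) have the same value and derivative at $h_l$.

In the variable $\tau=h^{-2}$, the left side of (10) is affine. The right side is convex on each interval, because
$$
\frac1{(h-1)^2}=\sum_{q\ge0}(q+1)\tau^{1+q/2}\quad(h>1),\qquad
\frac1{(h-1)^2}=\sum_{q\ge0}(q+1)\tau^{-q/2}\quad(h<1).
$$
A convex function lies above its tangents, so (10) follows. $\square$

**Theorem 1.** *Let $(A,P)$ be a polar pair with $n$ columns. Suppose that at most $k$ singular values of $A$ lie outside $[\alpha,\beta]$ and at most $k'$ singular values of $P$ lie outside $[a,b]$, where $k+k'<n$. Then*
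$$
\sigma_{k+k'+1}(A-P)\le\Phi(\alpha,\beta;a,b).
$$

*Proof.* First assume that $\alpha>0$, that (8) holds, and that neither $0$ nor $1$ is an eigenvalue of $H$. We may take $H$ diagonal. Let $D_i$ be the diagonal matrix that has $f_{il}$ in each position where $H$ has an entry in $J_l$. By (9), entry by entry,
$$
M=\sum_{i=1}^4\delta_iD_iMD_i .
$$
Together with (10), this gives
$$
M-\Phi^2(H-I)^{-2}\preceq\sum_{i=1}^4D_i\,\delta_i\big(M-\lambda_ig_i(H)\big)\,D_i . \tag{14}
$$
The matrices $M-b^2I$ and $a^2I-M$ have at most $k'$ positive eigenvalues in total. The matrices $M-\beta^2H^{-2}$ and $\alpha^2H^{-2}-M$ are congruent to $A^\top A-\beta^2I$ and $\alpha^2I-A^\top A$, so they have at most $k$ in total.

The right side of (14) is therefore negative semidefinite on a subspace of codimension at most $k+k'$. The left side is congruent to $(A-P)^\top(A-P)-\Phi^2I$. This proves the claim under our assumptions.

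Next suppose that $d_1,d_2>0$ but (8) fails, keeping the other assumptions. Then $c_1\ne c_2$. If $c_1>c_2$, we have $\Phi=\beta-a$. Increasing $b$ preserves the hypotheses, and (8) holds when $c_2$ reaches $c_1$. Let $b^*$ be the infimum of the values $b'\ge b$ for which (8) holds. At $b^*$ the open condition (8) fails and $c_2<c_1$, so $\Phi$ still equals $\beta-a$. Apply the first case along values $b'\to b^*$ that satisfy (8). If $c_1<c_2$, increase $\beta$ instead.

In general, replace $H$ by $H+\eta I$ and $b$ by $b+\eta$, for small $\eta>0$. Then neither $0$ nor $1$ is an eigenvalue. The matrix $P(H+\eta I)$ has at most $k$ singular values outside an interval $[\alpha_\eta,\beta_\eta]$, where $0<\alpha_\eta<\beta_\eta$ and $(\alpha_\eta,\beta_\eta)\to(\alpha,\beta)$. Letting $\eta\to0$ completes the proof. $\square$

**Remark 1.** By (6), Theorem 1 also bounds the eigenvalues of the difference between the arithmetic and geometric means of two positive definite matrices. In particular, $B+N-2\,B\#N\preceq\Phi^2I$ whenever $\alpha^2I\preceq B\preceq\beta^2I$ and $a^2I\preceq N\preceq b^2I$. By Lemma 3, this constant is optimal in every dimension $n\ge2$.

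## 5 The quality of the nearest $S^\top S$-orthogonal matrix

In this section $a=a_\varepsilon$ and $b=b_\varepsilon$. For $r\ge0$ we define
$$
F_\varepsilon(r)=\Phi\big(\max\{1-r,0\},\,1+r;\,a,b\big),\qquad\gamma_\varepsilon=F_\varepsilon(1)-1 .
$$

**Proposition 1.** *We have $F_\varepsilon(r)\le r+\gamma_\varepsilon$ for all $r\ge0$, and*
$$
\frac{\varepsilon}{\sqrt2}\le\frac{b-a}{\sqrt2}\le\gamma_\varepsilon\le\sqrt2\,(b-1)\le\frac1{\sqrt2}\,\frac{\varepsilon}{1-\varepsilon}. \tag{15}
$$
*If $1+r\ge(a^2+b^2)/a$, then $F_\varepsilon(r)=r+1-a$.*

*Proof.* Let $0\le r<r'\le1$, so that $c_1=1$ and $d_1=r$, and take a maximizing angle for $r$. The possibly degenerate triangle with vertices $0$, $r$ and $-d_2e^{\mathrm i\phi}$ has sides $r$, $d_2$ and $y>0$. Twice its area is $rd_2\sin\phi=c_2\sin\psi$.

Extend the side of length $y$ beyond the vertex $r$ until that vertex is at distance $r'$ from $0$. This gives a configuration (7) for $r'$, in which $y$ has grown by at least $r'-r$. The area has not decreased, so neither have $\psi$ and $x$. Hence $F_\varepsilon(r)-r$ is nondecreasing on $[0,1]$.

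For $r\ge1$ we have $c_1=d_1=(1+r)/2$. The relation between $\psi$ and $\phi$ is then independent of $r$, and $x$ and $y$ are each $\frac12$-Lipschitz in $r$. Hence $F_\varepsilon(r)-r$ is nonincreasing on $[1,\infty)$. This proves the first claim.

Now let $r=1$ and put $t=d_2\sin\phi=c_2\sin\psi$. We have $x\ge t$ and $y\ge1+d_2\cos\phi$. The choice $\phi=\pi/4$ gives $\gamma_\varepsilon\ge\sqrt2\,d_2=(b-a)/\sqrt2$.

For the upper bound put $u=c_2\cos\psi-1$ and $v=\sqrt{1+t^2}-1$. Both are nonnegative, since $c_2\cos\psi\ge\sqrt{ab}\ge1$. The identity $(1+u)^2+(1+v)^2=c_2^2+1$ and the inequality $\sqrt{u^2+v^2}\le u+v$ give $\sqrt{u^2+v^2}\le c_2-1$. Moreover, $x^2=u^2+t^2$ and $y\le1+v+d_2|\cos\phi|$. Therefore
$$
x+y-1\le\sqrt2\,\big\|(u,0,v)+(0,t,d_2|\cos\phi|)\big\|\le\sqrt2\,(c_2-1+d_2)=\sqrt2\,(b-1).
$$
The outer inequalities in (15) follow from $b-a\ge\varepsilon$ and $2(b-1)\le b^2-1$.

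Finally, let $1+r\ge(a^2+b^2)/a$. This number is at least $2b$, so $c_1=d_1>c_2$. The assumption can be rewritten as $c_2(c_1-c_2)\ge d_2(d_1+d_2)$. Thus (8) fails, and $\Phi=\Phi_0=1+r-a$. $\square$

We can now state the main result, which implies (3).

**Theorem 2.** *Let $A\in\mathbb R^{m\times n}$ have full column rank and polar factor $T$. Let $S$ satisfy (4), and let $P$ be given by (1). Then, for $j=1,\dots,n$,*
$$
\sigma_j(A-T)-\sqrt2\,(b_\varepsilon-1)\le\sigma_j(A-P)\le F_\varepsilon\big(\sigma_j(A-T)\big)\le\sigma_j(A-T)+\gamma_\varepsilon . \tag{16}
$$
*For all $m\ge n>j$ and $r\ge0$, the supremum of $\sigma_j(A-P)$ over such $A$ and $S$ with $\sigma_j(A-T)=r$ is exactly $F_\varepsilon(r)$.*

*Proof.* Put $r=\sigma_j(A-T)$. The singular values of $A-T$ are the numbers $|\sigma_i(A)-1|$. Hence at most $j-1$ singular values of $A$ lie outside $[\max\{1-r,0\},1+r]$. The upper bounds follow from Lemma 1, Theorem 1 and Proposition 1.

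For the supremum, take the $2\times2$ pair that attains $F_\varepsilon(r)$. Form its direct sum with $j-1$ scalar pairs $(L,1)$, where $L$ is large, and with $n-j-1$ scalar pairs $(1,1)$. Then append $m-n$ zero rows. The resulting pair has $\sigma_j(A-T)=r$ and $\sigma_j(A-P)=F_\varepsilon(r)$. If $r<1$, Lemma 1 provides $S$. If $r\ge1$, use a small $\alpha>0$ in place of $0$ and let $\alpha\to0$.

For the lower bound we may assume $r>0$ and $m=n$. Let $\mathcal L_+$ and $\mathcal L_-$ be spanned by the left singular vectors of $A$ whose singular values are at least $1+r$ and at most $1-r$, respectively. Their sum has dimension at least $j$. It therefore suffices to bound $\|(A-P)^\top\xi\|$ from below for every unit vector $\xi=\xi_++\xi_-$ with $\xi_\pm\in\mathcal L_\pm$.

Let the columns of $V$ be the nonzero vectors among $\xi_+,\xi_-$, normalized. Let $(\tilde A,\tilde P)$ be a polar pair associated by Lemma 2 with $V^\top BV$ and $V^\top NV$. By (5) and (6),
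$$
\|(A-P)^\top\xi\|\ge\sigma_{\min}(\tilde A-\tilde P).
$$
The singular values of $\tilde P$ lie in $[a,b]$, and $V^\top BV$ is diagonal. If $V$ has one column, the right side is at least $r-(b-1)$.

If $V$ has two columns, apply Lemma 3 with $c_l,d_l$ formed from the singular values of $\tilde A$ and the singular values $a'\le b'$ of $\tilde P$. Since $c_1+d_1\ge1+r$ and $c_1-d_1\le1-r$, we have $d_1-|c_1-1|\ge r$. Put $w=c_2\cos\psi$. From $c_2\sin\psi\le d_2\sin\phi$ we get $\sqrt{a'b'}\le w\le c_2$ and
$$
y-x\ge\big(d_1-d_2|\cos\phi|\big)-\big(|c_1-1|+|1-w|+d_2\sin\phi\big)\ge r-\big(\sqrt2\,d_2+|1-w|\big).
$$
If $w\ge1$, the last bracket is at most $\sqrt2\,(d_2+c_2-1)\le\sqrt2\,(b-1)$. If $w<1$, it is at most
$$
\frac{b'-a'}{\sqrt2}+1-\sqrt{a'b'} .
$$
This expression decreases in $a'$ and is convex in $b'$. It is thus largest at $a'=a$ and $b'\in\{a,b\}$, where it is at most $\max\{1-a,(b-a)/\sqrt2\}\le\sqrt2\,(b-1)$. $\square$

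**Corollary 1.** *Under the assumptions of Theorem 2, every unitarily invariant norm satisfies*
$$
|||A-T|||-(b_\varepsilon-1)\,|||T|||\ \le\ |||A-P|||\ \le\ |||A-T|||+\gamma_\varepsilon\,|||T||| .
$$
*In the 2-norm, where $\|T\|_2=1$, both constants are optimal for every $\varepsilon\in(0,1)$ and $n\ge2$.*

*Proof.* The upper bound follows from (16), since symmetric gauge functions are monotone. Its optimality is the case $j=1$, $r=1$ of Theorem 2.

Mirsky's inequality [10] states that $|||A-P|||$ is at least the norm of the matrix with diagonal entries $\sigma_i(A)-\sigma_i(P)$. The lower bound follows because $|\sigma_i(P)-1|\le b_\varepsilon-1$. Equality holds for $A=b_\varepsilon T$ and $S=\sqrt{1-\varepsilon}\,I$. $\square$

For diagonal pairs the loss is at most $b_\varepsilon-1=\varepsilon/2+O(\varepsilon^2)$. The next example shows the additional factor $\sqrt2$ directly.

**Example 1.** For small $|\eta|$, consider the polar pair
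$$
A=\begin{bmatrix}2&0\\0&0\end{bmatrix},\qquad P=\begin{bmatrix}1-\eta&2\eta\\0&1+\eta\end{bmatrix},
$$
which is a limit of pairs of full rank. The singular values of $P$ are $\sqrt{1+\eta^2}\pm\sqrt2\,|\eta|$, so $S=P^{-1}$ has distortion $\varepsilon=2\sqrt2\,|\eta|+O(\eta^2)$. Both singular values of $A-T$ equal $1$, while those of $A-P$ are $\sqrt{(1+\eta)^2+\eta^2}\pm|\eta|$.

For $\eta>0$ the larger one is $1+\varepsilon/\sqrt2+O(\varepsilon^2)$. For $\eta<0$ the smaller one is $1-\varepsilon/\sqrt2+O(\varepsilon^2)$. Hence (3) is sharp to first order in both directions. $\diamond$

**Example 2.** For the matrix `abtaha2`, the value $\|A-T\|_2=24.77$ is reported in [12, Section 5]. With $\varepsilon=1/2$, the bounds (2) place $\|A-P\|_2$ in $[23.77,\,75.31]$. Corollary 1, Theorem 2 and the last part of Proposition 1 place it in $[24.36,\,24.95]$, up to rounding.

The averages reported in [12] for $s\ge4n$ lie between $24.74$ and $24.80$. The average $24.99$ for $s=2n$ lies outside our interval, so (4) with $\varepsilon=1/2$ must have failed in some of those runs. This agrees with the value $\|P-T\|_2=3.69>1+b_{1/2}$ reported for them. $\diamond$

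## 6 Schatten norms

Diagonal pairs are not extremal in the 2-norm. We now show that they are extremal for a range of Schatten norms determined by $\kappa(P)$. Let
$$
\Delta_p(X)=\Big(\sum_{i=1}^n|\sigma_i(X)-1|^p\Big)^{1/p}
$$
denote the distance of $X$ from the orthogonal matrices.

**Theorem 3.** *Let $1<p<\infty$ and $\kappa>1$.*

*(a) If $|1-2/p|\le1/\kappa$, then every polar pair with $\kappa(P)\le\kappa$ satisfies*
$$
\|A-P\|_{(p)}\le\Big(\sum_{i=1}^n|\sigma_i(A)-\sigma_{n+1-i}(P)|^p\Big)^{1/p}\le\Delta_p(A)+\Delta_p(P). \tag{17}
$$

*(b) If $1-2/p>1/\kappa$, then for every $n\ge2$ there is a polar pair with $\kappa(P)=\kappa$ and $\|A-P\|_{(p)}>\Delta_p(A)+\Delta_p(P)$.*

*(c) If $2\kappa^p<1+\kappa^2$, then the first inequality in (17) fails for some $2\times2$ polar pair with $\kappa(P)=\kappa$.*

*In (b) and (c), $A$ can be taken of full rank.*

The case $p=2$ of (a) also follows from the Gel'fand–Naimark theorem [2, Chapter III], because $\mathrm{trace}(AP^\top)=\sum_i\sigma_i(AP^\top)$. Our proof uses the classical strategy of showing that extrema on orthogonal orbits are simultaneously diagonal; see [2, Section VI.4]. Here the constraint $AP^\top\succeq0$ introduces a multiplier, and the condition on $p$ forces it to vanish.

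*Proof.* (a) The second inequality is the triangle inequality. For the first, by continuity we may take $A$ square and invertible. The polar pairs with the given singular values form a compact set. Let $(A,P)$ maximize $\|A-P\|_{(p)}$ on it.

After orthogonal transformations, $R=A-P=\mathrm{diag}(\rho_i)$ with $\rho_i\ge0$. The function $\frac1p\|\cdot\|_{(p)}^p$ is differentiable, with gradient $Z=\mathrm{diag}(\rho_i^{p-1})$ at $R$ [6]. Let $C=AP^\top$, which is positive definite, and write $\mathrm{sk}(X)=(X-X^\top)/2$. On skew-symmetric matrices, the map $\mathcal C(\Omega)=(C\Omega+\Omega C)/2$ is self-adjoint and invertible. Define the skew-symmetric matrix $\Lambda$ by
$$
\mathcal C(\Lambda)=\mathrm{sk}(ZA^\top). \tag{18}
$$

For skew-symmetric $K$, the polar decomposition gives a smooth orthogonal $O(t)$, with $O(0)=I$, such that $O(t)Ae^{tK}P^\top$ is positive definite. Thus $(O(t)Ae^{tK},P)$ stays in our compact set. Put $\Omega=-O'(0)$. Differentiating the symmetry condition gives $\mathcal C(\Omega)=\mathrm{sk}(AKP^\top)$, and maximality gives $\langle Z,AK-\Omega A\rangle=0$. Hence
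$$
\langle A^\top Z,K\rangle=\langle ZA^\top,\Omega\rangle=\langle\Lambda,\mathcal C(\Omega)\rangle=\langle A^\top\Lambda P,K\rangle .
$$
Since $K$ is arbitrary,
$$
\mathrm{sk}(A^\top Z)=\mathrm{sk}(A^\top\Lambda P). \tag{19}
$$

We next compare $\mathrm{sk}(ZA^\top)$ with $\mathrm{sk}(A^\top Z)$. The matrix $AR^\top=AA^\top-C$ is symmetric, so $A_{ij}\rho_j=A_{ji}\rho_i$. If $\rho_i=\rho_j=0$, both matrices have a zero $(i,j)$ entry. Otherwise $(A_{ij},A_{ji})=t_{ij}(\rho_i,\rho_j)$ for some $t_{ij}$, and
$$
2\,\mathrm{sk}(ZA^\top)_{ij}=t_{ij}\big(\rho_i^{p-1}\rho_j-\rho_i\rho_j^{p-1}\big),\qquad
2\,\mathrm{sk}(A^\top Z)_{ij}=t_{ij}\big(\rho_j^p-\rho_i^p\big). \tag{20}
$$
The first bracket vanishes if $\rho_i\rho_j=0$ or $\rho_i=\rho_j$. Otherwise, with $\rho_i/\rho_j=e^{2\theta}$, the ratio of the two brackets has modulus $|\sinh((p-2)\theta)/\sinh(p\theta)|$. This is at most $|p-2|/p$, because $|p-2|<p$ and $\sinh$ is convex on $[0,\infty)$. Therefore
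$$
\|\mathrm{sk}(ZA^\top)\|_F\le\kappa^{-1}\,\|\mathrm{sk}(A^\top Z)\|_F. \tag{21}
$$

Suppose that $\Lambda\ne0$. Split $C\Lambda=X_-+X_+$ into its skew-symmetric part $X_-=\mathcal C(\Lambda)$ and its symmetric part $X_+$. In an eigenbasis of $C$, their entries are $(C_{ii}+C_{jj})\Lambda_{ij}/2$ and $(C_{ii}-C_{jj})\Lambda_{ij}/2$. Hence $\|X_+\|_F<\|X_-\|_F$.

Now $A^\top\Lambda P=P^{-1}(C\Lambda)P$. Express $C\Lambda$ in the basis of left singular vectors of $P$, and $A^\top\Lambda P$ in the basis of right singular vectors. With $\theta_{ij}=\log(\sigma_j(P)/\sigma_i(P))$, we get
$$
\mathrm{sk}(A^\top\Lambda P)_{ij}=\cosh(\theta_{ij})\,(X_-)_{ij}+\sinh(\theta_{ij})\,(X_+)_{ij}.
$$
Since $|\theta_{ij}|\le\log\kappa$,
$$
\|\mathrm{sk}(A^\top\Lambda P)\|_F\le\cosh(\log\kappa)\|X_-\|_F+\sinh(\log\kappa)\|X_+\|_F<\kappa\,\|\mathcal C(\Lambda)\|_F .
$$
This contradicts (18), (19) and (21). Thus $\Lambda=0$.

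By (19) and (20), $A_{ij}=0$ whenever $\rho_i\ne\rho_j$, so $A$ and $P$ are block diagonal. On a block with $\rho>0$, the matrix $A$ is symmetric and $P=A-\rho I$. On the block with $\rho=0$, we have $A=P$. In both cases the same orthogonal transformations diagonalize the two blocks. Corresponding diagonal entries have the same sign, because $AP^\top$ is positive definite. Hence
$$
\|A-P\|_{(p)}^p=\sum_i|\sigma_i(A)-\sigma_{\pi(i)}(P)|^p
$$
for some permutation $\pi$. By convexity of $|t|^p$, this sum is largest when $\pi$ reverses the order.

(b) Put $\mu=(\kappa-1)/(\kappa+1)$. For $0<\eta\le1$, consider the pairs of Lemma 3 in which $A$ has singular values $2\eta,0$ and $P$ has singular values $1\pm\mu$. Then
$$
\sin\psi=\mu\sin\phi,\qquad x=|\eta-e^{\mathrm i\psi}|,\qquad y=|\eta+\mu e^{\mathrm i\phi}| .
$$
Let $E(\phi)=\|A-P\|_{(p)}^p=(x+y)^p+|x-y|^p$. The middle term of (17) is $E(0)^{1/p}$.

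For $\eta=1$ this term equals $2^{1/p}(1+\mu)=\Delta_p(A)+\Delta_p(P)$. In this case $x^2=\mu^2\phi^2+O(\phi^4)$ and $y^2=(1+\mu)^2-\mu\phi^2+O(\phi^4)$, so
$$
E(\phi)-E(0)=p\mu(1+\mu)^{p-2}\big((p-1)\mu-1\big)\phi^2+O(\phi^4).
$$
The coefficient of $\phi^2$ is positive exactly when $1-2/p>1/\kappa$. For $n>2$, take the direct sum with $(I_{n-2},I_{n-2})$.

(c) In the same family, fix $\phi$ and let $\eta\to0$. Then $x=1-\eta\cos\psi+O(\eta^2)$ and $y=\mu+\eta\cos\phi+O(\eta^2)$. Hence $E(\phi)-E(0)=p\eta\,(\chi(\phi)-\chi(0))+O(\eta^2)$, where
$$
\chi(\phi)=(1+\mu)^{p-1}(\cos\phi-\cos\psi)-(1-\mu)^{p-1}(\cos\phi+\cos\psi).
$$
We have $\chi'(0)=0$ and
$$
\chi''(0)=(1-\mu)^{p-1}(1+\mu^2)-(1+\mu)^{p-1}(1-\mu^2).
$$
This is positive exactly when $2\kappa^p<1+\kappa^2$. Choose $\phi$ small, and then $\eta$ small.

The strict inequalities in (b) and (c) persist when a small positive multiple of $I$ is added to $H$. $\square$

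**Corollary 2.** *Under the assumptions of Theorem 2, if $|1-2/p|\le\sqrt{(1-\varepsilon)/(1+\varepsilon)}$, then*
$$
\big|\,\|A-P\|_{(p)}-\|A-T\|_{(p)}\big|\le\Delta_p(P)\le n^{1/p}(b_\varepsilon-1).
$$
*Both inequalities are equalities for $A=T$ and $S=\sqrt{1-\varepsilon}\,I$.*

*Proof.* We have $\kappa(P)\le b_\varepsilon/a_\varepsilon$ and $\Delta_p(A)=\|A-T\|_{(p)}$. Theorem 3(a) gives one direction. The other holds because $\Delta_p$, being a distance to a set, is 1-Lipschitz. In the stated example $P=b_\varepsilon T$. $\square$

**Remark 2.** The first inequality in (17) is unchanged when $A$ and $P$ are scaled together. By Lemma 1, the counterexamples to it with $\kappa=b_\varepsilon/a_\varepsilon$ are therefore realized by $\varepsilon$-embeddings. So for $n\ge2$ and $p\ge2$, it holds for all $A$ and all $S$ satisfying (4) if and only if
$$
p\le\frac{2\kappa}{\kappa-1}=\frac2\varepsilon+1+O(\varepsilon).
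$$
For $p<2$ a gap remains. The inequality holds for $p\ge2\kappa/(\kappa+1)$ and can fail for $p<\log_\kappa((1+\kappa^2)/2)$. Both numbers are $1+\varepsilon/2+O(\varepsilon^3)$.

## 7 Conclusions

For a matrix of full column rank and an $\varepsilon$-subspace embedding of its range, replacing the polar factor by the nearest $S^\top S$-orthogonal matrix changes each singular value of the residual by at most $\varepsilon/\sqrt2+O(\varepsilon^2)$. The multiplicative factor in (2) can thus be removed, and the bound extends to all unitarily invariant norms. In the 2-norm we have found the exact worst case, which already occurs with two columns. For the Schatten norms of Corollary 2, including the Frobenius norm, the optimal loss is $n^{1/p}(b_\varepsilon-1)$.

These statements concern the worst case over all sketches satisfying (4), and a particular random sketch may do better. We have not determined the exact lower threshold for $p$ in Remark 2. The lower bound on individual singular values in (16) has been shown to be sharp only to first order in $\varepsilon$.
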